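# Modal regression after least squares profiling: a sharp tail threshold for partially linear models with one or two nonparametric covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** The local modal regression estimator of a partially linear model applies a bounded loss to residuals from a Nadaraya–Watson smoother, which is not robust. We determine how heavy the error tails can be before this combination fails. We treat a fixed number of linear covariates, $q\in\{1,2\}$ nonparametric covariates and kernels of Epanechnikov type. The errors are independent of the covariates, have a positive characteristic function, and are integrable or have power tails. For a fixed modal bandwidth we give a necessary and sufficient condition for consistency. With a profiling bandwidth of order $n^{-1/(4+q)}$, the tail index must exceed $16/17$ if $q=1$ and $6/7$ if $q=2$. In the consistent range the estimator is asymptotically normal, provided that one undersmooths or the linear covariates have constant conditional mean. It then has the oracle variance for integrable errors and at least twice the best oracle variance for Cauchy errors. For heavier tails the smoother diverges and the rate is slower than root-$n$.

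**Keywords** Partially linear models · Modal regression · Infinite mean · Stable random fields · Consistency threshold

## 1 Introduction

We study the partially linear model (PLM) of Engle et al. (1986),

$$Y=X^T\beta_0+f(Z)+\varepsilon, \tag{1}$$

with $X\in\mathbb R^p$, $Z\in[0,1]^q$ and $f$ unknown. The profiling method of Robinson (1988) and Speckman (1988) removes $f$ by subtracting local averages from $Y$ and $X$, and then regresses one set of residuals on the other.

To gain robustness, Zhu et al. (2013) used the least absolute deviation loss in the second step. Yang et al. (2020) used the local modal regression (LMR) criterion of Yao et al. (2012), which gives almost no weight to large residuals. Both papers keep the least squares first step, and the limit theory of Yang et al. (2020) assumes a finite third moment of $\varepsilon$. Yet modal regression needs no error moments when $f$ is known. The possible harm comes from profiling, since one large error enters the residual of every observation in its window. This raises a question: *how heavy can the tails be before the modal step is unable to repair the profiling step?*

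The sensitivity of the first step is well recognized. Bianco and Boente (2004) and Boente et al. (2006) avoid it by using robust smoothers. Uehara (2026) calls a related effect outlier smearing. Čížek and Čížková (2026) study how breakdown of a first step propagates to a robust second step, in a framework with more than five moments and a first step converging faster than $n^{-1/4}$. Peng and Yao (2004) and Ding et al. (2025) analyze least squares smoothers under infinite variance. Cui et al. (2014) obtain a root-$n$ least squares estimator from local averages that are inconsistent because they use few observations. We know of no limit theory for a profiled robust estimator whose first step diverges.

We answer the question for fixed $p$ and $q\in\{1,2\}$, under conditions (A1)–(A5) below, which cover all Student and symmetric stable errors. There are three main results, each for a fixed modal bandwidth. First, we characterize consistency exactly, including the critical case. Second, under a condition on the smoothing bias, we show that the usual limit law needs no more than a first moment, whereas Cauchy errors at least double the best attainable variance. Third, under the same bias condition, we find the exact rate and a normal limit for tails heavier than Cauchy throughout the consistent range. In that regime only a vanishing fraction of the residuals stay near zero.

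Section 2 defines the estimator and states these results. Section 3 draws the consequences for bandwidth choice, and Sect. 4 treats a growing modal bandwidth. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2 Profiled estimation procedure

### 2.1 Profiled LMR for PLM

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be independent observations from (1). For a kernel $K$ and a profiling bandwidth $d=d_n$, put

$$w_{ij}=\frac{K\{(Z_j-Z_i)/d\}}{\sum_kK\{(Z_k-Z_i)/d\}},\qquad \widehat X_i=X_i-\sum_jw_{ij}X_j,\qquad \widehat Y_i=Y_i-\sum_jw_{ij}Y_j .$$

Let $\phi_h$ be the $N(0,h^2)$ density. The LMR estimator $\widehat\beta$ is any measurable global maximizer over $\mathbb R^p$ of

$$\frac1n\sum_{i=1}^n\phi_h\big(\widehat Y_i-\widehat X_i^T\beta\big). \tag{2}$$

This is the estimator of Yang et al. (2020) with equal bandwidths in the two smoothers. As in their theorems, the modal bandwidth $h>0$ is fixed, except in Sect. 4.

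### 2.2 Theoretical properties

Write $m(z)=E(X\mid Z=z)$, $V=X-m(Z)$, $\Sigma=E(VV^T)$ and $N=nd^q$. We use the following conditions.

(A1) $p$ is fixed and $q\in\{1,2\}$. The variable $Z$ has a continuous positive density $\rho$ on $[0,1]^q$, and $f$ and $m$ are Lipschitz.

(A2) $\sup_zE(\|X\|^k\mid Z=z)<\infty$ for every $k$, $\Sigma$ is positive definite, and $P(V=0)=0$.

(A3) $K$ is an even Lipschitz probability density supported in $[-1,1]^q$. It has a unique maximum at $0$, is $C^2$ near $0$, and has a nonsingular Hessian at $0$.

(A4) $n^c\le N\le n^{1-c}$ for some $c>0$.

(A5) $\varepsilon$ is nondegenerate and independent of $(X,Z)$. Its characteristic function $\chi$ is real and positive, and $\{1-\chi(t)\}/|t|^\alpha\to\lambda<\infty$ as $t\to0$. Either $\alpha=1$ and $\lambda\ge0$, or $0<\alpha<1$ and $\lambda>0$.

**Remark 1** Condition (A3) holds for the Epanechnikov, biweight and triweight kernels and their products. Positivity of $\chi$ holds for every scale mixture of centered normal laws. An integrable error with positive $\chi$ has $\alpha=1$ and $\lambda=0$. A Cauchy error has $\alpha=1$, with $\lambda$ equal to its scale. Student's $t$ with $\nu<1$ degrees of freedom has $\alpha=\nu$.

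Two sequences govern the results:

$$L=N^{1/\alpha-1},\qquad T_n=\frac{L^5}{n}+d^qL^{5-q}. \tag{3}$$

When $\lambda>0$, a local average of the errors has order $L$.

**Theorem 1** *Under (A1)–(A5), $\widehat\beta\to\beta_0$ in probability if and only if $T_n\to0$.*

The expected curvature of (2) at $\beta_0$ has order $L^{-3}$, and $T_n$ compares the variance of the curvature with its squared mean. The first term of $T_n$ comes from single observations. The second comes from pairs of observations within distance $d/L$, whose local averages nearly coincide.

For the limit laws we also control the bias of the smoother of $X$.

(B) Either $m$ is constant, or $nd^{q+2}=o(L^q)$.

When $\alpha=1$, let $S(u)$, $u\in\mathbb R^q$, be the Cauchy moving average field (Samorodnitsky and Taqqu 1994), independent of $\varepsilon$, with

$$E\exp\Big\{\mathrm i\sum_lt_lS(u_l)\Big\}=\exp\Big\{-\lambda\int\Big|\sum_lt_lK(x-u_l)\Big|\,dx\Big\}.$$

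Put $\Psi(x)=E\phi_h'(\varepsilon-x)$ and

$$F=E\phi_h''\{\varepsilon-S(0)\},\qquad G=E\Big[\phi_h'\{\varepsilon-S(0)\}-\int K(u)\Psi\{S(u)\}\,du\Big]^2. \tag{4}$$

Positivity of $\chi$ gives $F<0$.

**Theorem 2** *Under (A1)–(A5) and (B), if $\alpha=1$, then*

$$\sqrt n(\widehat\beta-\beta_0)\to N\big(0,\,GF^{-2}\Sigma^{-1}\big)$$

*in distribution.*

If $\lambda=0$, then $S\equiv0$ and $GF^{-2}$ equals

$$\mathcal V_0(h)=E\phi_h'(\varepsilon)^2\big/\{E\phi_h''(\varepsilon)\}^2 .$$

This is the oracle variance factor, that is, the factor for the modal regression of $V^T\beta_0+\varepsilon$ on $V$. If $\lambda>0$, the first step is inconsistent and its noise remains in the limit.

**Theorem 3** *Under (A1)–(A5) and (B), if $\alpha<1$ and $T_n\to0$, then*

$$\sqrt{n/L^5}\,(\widehat\beta-\beta_0)\to N\big(0,\,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}\big)$$

*in distribution, where $\tau(z)=\{\lambda\rho(z)^{1-\alpha}\int K^\alpha\}^{1/\alpha}$ and*

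$$\Sigma_1=\frac{\Gamma(3/\alpha)}{\pi\alpha}E\Big\{\frac{VV^T}{\tau(Z)^3}\Big\},\qquad \Sigma_2=\frac{\Gamma(1/\alpha)}{4\pi^{3/2}\alpha h^3}E\Big\{\frac{VV^T}{\tau(Z)}\Big\}.$$

The rate is that of Parzen's (1962) mode estimator with a fixed bandwidth, applied to a distribution of scale $L$. The error law enters the limit only through $\alpha$ and $\lambda$.

## 3 Bandwidth selection

### 3.1 The profiling bandwidth

The usual order of $d$ for estimating a twice differentiable function is $n^{-1/(4+q)}$. Substituting it in (3) gives the following thresholds.

**Corollary 1** *Under (A1)–(A5), let $d\asymp n^{-1/(4+q)}$. Then $\widehat\beta$ is consistent if and only if $\alpha>16/17$ when $q=1$, and if and only if $\alpha>6/7$ when $q=2$.*

The first term of $T_n$ alone would give $4/5$ and $10/13$. Thus the threshold is set by the dependence that profiling creates among the residuals.

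Smaller windows help. For any $\alpha<1$, the choice $N=n^c$ with $c$ small enough gives $T_n\to0$ and (B). By Theorem 3, the error then has order $n^{-1/2+5c(1/\alpha-1)/2}$.

### 3.2 The modal bandwidth

Yang et al. (2020) choose $h$ to minimize the asymptotic variance. For Cauchy errors, no fixed $h$ recovers the loss caused by profiling.

**Corollary 2** *Under the conditions of Theorem 2, let $\varepsilon$ be Cauchy. Then $GF^{-2}\ge2\mathcal V_0(h/2)$ for every $h>0$. In particular, $\inf_hGF^{-2}\ge2\inf_h\mathcal V_0(h)$.*

## 4 Extension

When $\alpha<1$, one can also let the modal bandwidth grow with the scale of the residuals.

**Theorem 4** *Assume (A1)–(A5) with $\alpha<1$. Replace $h$ in (2) by $hk_n$, where $k_n\in[1,L]$ is nonrandom and either $k_n=o(L)$ or $k_n=L$. Put $\Lambda=L/k_n$.*

*(a) $(\widehat\beta-\beta_0)/k_n\to0$ in probability if and only if $\Lambda^5/n+d^q\Lambda^{5-q}\to0$.*

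*(b) If this holds and $m$ is constant, then $(nk_n^3/L^5)^{1/2}(\widehat\beta-\beta_0)$ has a nondegenerate centered normal limit.*

*(c) If $m$ is constant, some such sequence $k_n$ makes $\widehat\beta$ consistent if and only if $L^2/n\to0$.*

For constant $m$ and $d\asymp n^{-1/(4+q)}$, the thresholds $16/17$ and $6/7$ therefore fall to $8/13$ and $4/7$. The best rate over these sequences is $L/\sqrt n$.

## 5 Concluding discussion

In the setting studied here, a bounded loss can tolerate a divergent first step, and $T_n\to0$ states exactly when it does. With the usual profiling bandwidth and a fixed modal bandwidth, the tolerance extends only a little beyond Cauchy tails. This gives a quantitative reason to prefer a robust first step when such tails are plausible.

Our assumptions on the tails are weaker than those of Yang et al. (2020), but some others are stronger. We keep $p$ fixed, take $\varepsilon$ independent of the covariates with positive $\chi$, and use (B) for the limit laws. The results are asymptotic and concern the global maximizer with nonrandom bandwidths. We do not treat $q\ge3$ or discontinuous kernels, for which the form of $T_n$ may differ.

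## Appendix: Proofs of Theorems

We bound covariances through joint characteristic functions. This technique comes from the theory of local times (Berman 1969; Nolan 1989).

The letters $c,C$ denote positive constants, and inequalities are asserted for large $n$. Distances between the $Z_i$ use the maximum norm. Put $b=\beta-\beta_0$, $\widehat b=\widehat\beta-\beta_0$ and

$$\xi_i=\varepsilon_i-\sum_jw_{ij}\varepsilon_j,\quad r_i=f(Z_i)-\sum_jw_{ij}f(Z_j),\quad \delta_i=m(Z_i)-\sum_jw_{ij}m(Z_j).$$

Then $|r_i|+\|\delta_i\|\le Cd$ and $\widehat X_i=V_i-\sum_jw_{ij}V_j+\delta_i$. The criterion (2) is

$$M(b)=n^{-1}\sum_i\phi_h(\xi_i+r_i-\widehat X_i^Tb).$$

Write $a_i=1+\|\widehat X_i\|$ and $u_{ij}=\min(1,|Z_i-Z_j|/d)$, and write $i\sim j$ if $|Z_i-Z_j|\le2d$. If $i\not\sim j$, then $\xi_i$ and $\xi_j$ involve disjoint sets of errors. Call $i$ *interior* if $Z_i$ is farther than $d$ from the boundary. Partition $[0,1]^q$ into congruent cubes, called *blocks*, with side in $[3d,4d]$. Blocks that do not touch involve disjoint sets of errors.

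Almost surely the design has the following properties.

(D1) For each $a>0$, $\#\{i:Z_i\in Q\}=\{1+o(1)\}\,n\int_Q\rho$ uniformly over cubes $Q\subset[0,1]^q$ of side $ad$.

(D2) For each $k$, $\sum_{Z_i\in B}a_i^k\le C_kN$ for all blocks $B$.

(D3) The empirical law of $(Z_i,\widehat X_i)$ converges weakly to the law of $(Z,V)$, and all moments converge.

Indeed, (D1) follows from Bernstein's inequality on a fine grid and $N\ge n^c$. Given the $Z_i$, Rosenthal's inequality of high order and the Borel–Cantelli lemma give $\max_i\|\sum_jw_{ij}V_j\|\to0$ and $\sum_{Z_i\in B}\|V_i\|^k\le C_kN$. Hence $\max_i\|\widehat X_i-V_i\|\to0$, and (D2) and (D3) follow.

Unless stated otherwise, moments of sample quantities below are conditional on the design.

**Lemma 1** *Let $\chi_{ij}(t,t')=Ee^{\mathrm i(t\xi_i-t'\xi_j)}$, $\chi_i(t)=\chi_{ii}(t,0)$ and $\Delta=|t-t'|+(|t|+|t'|)u_{ij}$. Fix $\theta,a>0$.*

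*(a) $0<\chi_{ij}(t,t')\le C\exp\{\theta(t^2+t'^2)-c(L\Delta)^\alpha\}$.*

*(b) $\chi_{ij}(t,t')\ge c$ if $|t|$, $|t'|$ and $L\Delta$ are at most $4$.*

*(c) For fixed $t,t'$, uniformly over distinct interior $i\sim j$, with $u=(Z_j-Z_i)/d$,*

$$\chi_{ij}\Big(\frac tL,\frac{t'}L\Big)=\chi\Big(\frac tL\Big)\chi\Big(\frac{t'}L\Big)\exp\Big\{-\lambda\rho(Z_i)^{1-\alpha}\int|tK(x)-t'K(x-u)|^\alpha dx\Big\}+o(1).$$

*(d) Take four interior design points in one block, at mutual distance at least $ad$. The joint characteristic function of their $\xi_i$ at $\mathbf t\in\mathbb R^4$ is at most $C\exp\{\theta\|\mathbf t\|^2-c(L\|\mathbf t\|)^\alpha\}$.*

*Proof* Let $D_i$ be the denominator of $w_{ij}$, and put $y=t/D_i$, $y'=t'/D_j$ and $u=(Z_j-Z_i)/d$. Since $D_i\asymp N$ and $|D_i-D_j|\le CNu_{ij}$,

$$\widetilde\Delta:=|y-y'|+(|y|+|y'|)u_{ij}\asymp\Delta/N .$$

We have $tw_{ik}-t'w_{jk}=H\{(Z_k-Z_i)/d\}$, where $H(x)=yK(x)-y'K(x-u)$. Clearly $|H|\le C\widetilde\Delta$. We claim that $|H|\ge c\widetilde\Delta$ on a cube of fixed side inside the rescaled domain $\{x:Z_i+dx\in[0,1]^q\}$.

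This domain contains one of the $2^q$ small fixed cubes $O$ with a vertex at $0$. On $O$,

$$H=(y-y')K+y'u^T\nabla K+O(|y'||u|^2).$$

The functions $K,\partial_1K,\dots,\partial_qK$ are linearly independent on $O$. To see this, evaluate a vanishing combination and its gradient at $0$ and use (A3). They are also Lipschitz on $O$. Equivalence of norms now gives the claim for $|u|\le u_0$, if $u_0$ is small.

For $|u|>u_0$, both $0$ and $u$ lie in the rescaled domain, and

$$\max\{|H(0)|,|H(u)|\}\ge\{K(0)-K(u)\}\max(|y|,|y'|).$$

The claim follows from the uniqueness of the maximum of $K$ and Lipschitz continuity. By (D1), therefore,

$$\sum_{k\ne i,j}|tw_{ik}-t'w_{jk}|^\alpha\asymp N(\Delta/N)^\alpha=(L\Delta)^\alpha. \tag{5}$$

Now $\chi_{ij}$ is the product of $\chi(tw_{ik}-t'w_{jk})$ over $k\neq i,j$ and at most two further values of $\chi$. So it is positive. If $\alpha<1$, then $\chi(x)\le e^{-c|x|^\alpha}$ near $0$, and (5) gives (a) for $\Delta\le c_0N$ with $c_0$ small. If $\Delta>c_0N$ or $\alpha=1$, then $(L\Delta)^\alpha\le C(|t|+|t'|)$, and (a) follows from $\chi_{ij}\le1$.

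Part (b) follows from (5), because $\chi(x)\ge e^{-C|x|^\alpha}$ on bounded sets. For (c), use $-\log\chi(x)=\{\lambda+o(1)\}|x|^\alpha$, the fact that $D_i$ and $D_j$ equal $N\rho(Z_i)\{1+o(1)\}$, and Riemann sums justified by (D1).

For (d), distinct translates of $K$ are linearly independent, as their Fourier transforms show. By compactness, $\sup_x|\sum_{l=1}^4y_lK(x-u_l)|\ge c\|(y_1,\dots,y_4)\|$ over bounded, $a$-separated configurations $(u_l)$. For interior points the supports lie in the domain. Lipschitz continuity and (D1) give the lower bound in (5), with $\|\mathbf t\|$ in place of $\Delta$. Conclude as in (a). □

The function $\bar\phi_i(x)=E\phi_h(\xi_i-x)$ equals $(2\pi)^{-1}\int e^{-h^2t^2/2}\chi_i(t)\cos(tx)\,dt$, so it is even. Lemma 1(a), and Lemma 1(b) on $|t|\le1/L$, give

$$|\bar\phi_i^{(k)}(x)|\le C_kL^{-1-k},\qquad \bar\phi_i(0)-\bar\phi_i(x)\ge cL^{-3}\min(x^2,L^2). \tag{6}$$

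For $1\le s<L$ let $\omega_s(t)=\min(1,s|t|)$, and let $\omega_L\equiv1$. Put $\ell(s)=1+\log s$ if $q=1$ and $\ell(s)=s$ if $q=2$. Define

$$v(s)=\frac1{nL}+\frac{d^q\ell(s)}{L^{1+q}},\qquad v=v(1)=T_nL^{-6}.$$

For a small fixed $c_1>0$, let

$$\kappa_s(u)=\frac1L\int\omega_s(t)^2e^{-h^2t^2/8-c_1(L|t|u)^\alpha}dt,\qquad R_i(s)=\sum_{j\sim i}\kappa_s(u_{ij}).$$

Each term of $R_i(s)$ is at most $C/L$. Given $Z_i$ alone, the terms with $j\neq i$ are independent, and their total mean is at most

$$\frac{CN}L\int\omega_s(t)^2e^{-h^2t^2/8}\min\{1,(L|t|)^{-q}\}\,dt\le\frac{CN\ell(s)}{L^{1+q}}.$$

Thus the unconditional second moment of $R_i(s)$ is at most $Cn^2v(s)^2$. We use at most three nonrandom sequences $s$. By Markov's inequality, for $C$ large, they satisfy the following with probability as close to one as we wish.

(D4) $n^{-1}\sum_iR_i(s)^2\le Cn^2v(s)^2$.

It therefore suffices to argue along designs satisfying (D1)–(D4).

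**Lemma 2** *Let $g_i$ be real Schwartz functions whose Fourier transforms satisfy $|\widehat g_i(t)|\le Ca_i^k\omega_s(t)e^{-h^2t^2/8}$. Then, for any index set $J$,*

$$\frac1{n^2}\sum_{i,j\in J,\ i\sim j}\big\{|Eg_i(\xi_i)g_j(\xi_j)|+|Eg_i(\xi_i)|\,|Eg_j(\xi_j)|\big\}\le C(|J|/n)^{1/4}v(s).$$

*In particular, the right side bounds the variance of $n^{-1}\sum_{i\in J}g_i(\xi_i)$.*

*Proof* Fourier inversion gives

$$Eg_i(\xi_i)g_j(\xi_j)=(2\pi)^{-2}\iint\widehat g_i(t)\overline{\widehat g_j(t')}\,\chi_{ij}(t,t')\,dt\,dt'. \tag{7}$$

Apply Lemma 1(a) with $\theta=h^2/16$. Bound the product of the two factors $\omega_s(\cdot)e^{-h^2(\cdot)^2/16}$ by the mean of their squares, and use symmetry. Since $\Delta^\alpha\ge\{|t-t'|^\alpha+(|t|u_{ij})^\alpha\}/2$, integrating over $t'$ bounds (7) by $Ca_i^ka_j^k\kappa_s(u_{ij})$.

The product $\chi_i(t)\chi_j(t')$ also obeys the bound in Lemma 1(a), because $\Delta\le2(|t|+|t'|)$. So the product of the means has the same bound. The total is at most $Cn^{-2}\sum_{i\in J}a_i^{2k}R_i(s)$. Apply Hölder's inequality with exponents $4,4,2$, together with (D2) and (D4). □

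**Lemma 3** *Let $W=M-EM$. For each multi-index $\nu\ne0$ and each $k\ge2$, uniformly over unit cubes $I\subset\mathbb R^p$,*

$$\Big\|\sup_I|\partial^\nu W|\Big\|_{L^2}\le C\sqrt v,\qquad \Big\|\sup_I|\partial^\nu W|\Big\|_{L^k}\le C_k(\sqrt v+d^q).$$

*Moreover, $E\sup_{b\in\mathbb R^p}|W(b)|\le Cd^{q/2}$.*

*Proof* A shift does not change $|\widehat g_i|$. So Lemma 2 with $s=1$ applies to $\partial^\nu M(b)$ uniformly in $b$. Both its variance and the sum of the variances of its block contributions are at most $Cv$. Each block contributes at most $Cd^q$ in absolute value, by (D2).

Split the blocks into $2^q$ classes of nontouching blocks. Bernstein's inequality in each class gives $\|\partial^\nu W(b)\|_{L^k}\le C_k(\sqrt v+d^q)$. The Sobolev inequality $\sup_I|g|\le C\sum_{|\nu'|\le p}\int_I|\partial^{\nu'}g|$ then gives the first two claims.

The graph $i\sim j$ has degree $O(N)$. Hence the indices split into $O(N)$ groups, within each of which the $\xi_i$ are independent. We have $\phi_h(x)=\int_0^\infty1(|x|\le r)|\phi_h'(r)|\,dr$, and the slabs $\{(e,x):|e-x^Tb|\le r\}$ form a Vapnik–Chervonenkis class. For such a class and $n_g$ independent observations, symmetrization and the entropy bound show that the supremum of the centered counts has expectation at most $C\sqrt{n_g}$ (van der Vaart and Wellner 1996, Part 2). Summing over the groups, of sizes $n_g$, gives

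$$E\sup_b|W(b)|\le Cn^{-1}\sum_g\sqrt{n_g}\le C\sqrt{N/n}=Cd^{q/2}.\qquad\square$$

Put $\psi_i=\phi_h'(\xi_i+r_i)$, $\widetilde\psi_j=\psi_j-\sum_iw_{ij}\psi_i$ and $\Xi=n^{-1}\sum_j\widetilde\psi_jV_j$. Then

$$-\nabla M(0)=\Xi+n^{-1}\sum_i\delta_i\psi_i=\Xi+O_p(d\sqrt v). \tag{8}$$

Indeed, the last sum has variance $O(d^2v)$ by Lemma 2 and mean $O(d^2L^{-3})$ by (6), and $dL^{-3}\le\sqrt v$. For $\alpha=1$, set $\Sigma_1=-F\Sigma$ and $\Sigma_2=G\Sigma$.

**Lemma 4** *The following hold unconditionally. If $L=o(n)$, then $\sqrt{nL}\,\Xi\to N(0,\Sigma_2)$ in distribution. If $L\to\infty$ and $L=O(n)$ along a subsequence, then $\sqrt{nL}\,\Xi$ does not tend to zero in probability along it.*

*Proof* Here we condition only on the $Z_i$, which is all that Lemma 1 and Lemma 2 with $k=0$ require. Given also the errors, $\sqrt{nL}\,\Xi$ is a sum of independent centered vectors with covariance

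$$\Omega_n=\frac Ln\sum_j\widetilde\psi_j^2\,\Sigma(Z_j),\qquad\Sigma(z)=E(VV^T\mid Z=z).$$

Suppose first that $L\to\infty$. Fourier inversion, Lemma 1(a), (c) and dominated convergence give $LE\psi_i^2\le C$ for all $i$. They also give, uniformly over interior $i$,

$$LE\psi_i^2=\frac{\int\phi_h'^2}{2\pi}\int e^{-|\tau(Z_i)t|^\alpha}dt+o(1)=\frac{\Gamma(1/\alpha)}{4\pi^{3/2}\alpha h^3\tau(Z_i)}+o(1).$$

So $\Omega_n^0=(L/n)\sum_j\psi_j^2\Sigma(Z_j)$ has mean tending to $\Sigma_2$. By Lemma 2 with $s=L$, its entries have variance at most $CL^2v(L)=O(L/n)+o(1)$.

Next, $\sum_jw_{ij}w_{i'j}\le CN^{-1}1(i\sim i')$. Lemma 2 with $s=1$ gives

$$\frac Ln\sum_jE(\psi_j-\widetilde\psi_j)^2\le\frac{CLnv}N=C(N^{-1}+L^{-q})\to0 .$$

Thus $\Omega_n=\Omega_n^0+o_p(1)$, and $\Omega_n\to\Sigma_2$ in probability if $L=o(n)$.

Suppose instead that $L\equiv1$. The $\widetilde\psi_j$ are bounded and involve only errors within distance $2d$, so the entries of $\Omega_n$ have variance $O(d^q)$. Let $\mathcal C(u)=E[\Psi\{S(0)\}\Psi\{S(u)\}]$. By (7) and Lemma 1(c), for distinct interior $i\sim j$,

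$$E\psi_i^2=E\phi_h'\{\varepsilon-S(0)\}^2+o(1),\qquad E\psi_i\psi_j=\mathcal C\{(Z_j-Z_i)/d\}+o(1).$$

Expand the square and use (D1). For all but a fraction $O(d)$ of the indices,

$$E\widetilde\psi_j^2\to E\phi_h'\{\varepsilon-S(0)\}^2-2\int K\mathcal C+\iint K(u)K(u')\mathcal C(u-u')\,du\,du'=G.$$

Again $\Omega_n\to\Sigma_2$ in probability.

In both cases $(L/n)\sum_j\widetilde\psi_j^2=O_p(1)$. If $L=o(n)$, then $(L/n)^{3/2}\sum_j|\widetilde\psi_j|^3=o_p(1)$, and Lyapunov's theorem proves the first claim.

If $L\to\infty$ and $L=O(n)$, then $\operatorname{tr}\Omega_n^0$ has bounded variance and a positive limiting mean. By the Paley–Zygmund inequality, $\operatorname{tr}\Omega_n\ge c$ with probability bounded away from zero. Given the errors, the fourth moment of $\sqrt{nL}\,\|\Xi\|$ is at most $C\{(L/n)\sum_j\widetilde\psi_j^2\}^2=O_p(1)$. A second application of Paley–Zygmund proves the second claim. □

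### Proof of Theorem 1: sufficiency

Let $T_n\to0$. By (D3) and Paley–Zygmund, for every unit vector $e$ at least $cn$ indices have $|\widehat X_i^Te|\ge c$. Since $EM(b)=n^{-1}\sum_i\bar\phi_i(\widehat X_i^Tb-r_i)$, (6) gives

$$EM(b)-EM(0)\le L^{-3}\{-c\min(\|b\|^2,L^2)+Cd^2\}. \tag{9}$$

As $q\le2$, we have $d^q\le T_nL^{-3}$, so $\sqrt v+d^q=o(L^{-3})$. Apply Lemma 3 with $k>2p$ and sum over the unit cubes of the integer lattice. This gives

$$\sup_b(1+\|b\|)^{-1/2}\|\nabla W(b)\|=o_p(L^{-3}).$$

Hence $|W(b)-W(0)|\le o_p(L^{-3})\|b\|(1+\|b\|)^{1/2}$ uniformly in $b$. Fix $\gamma\in(0,1)$. By (9), with probability tending to one, $M(b)<M(0)$ whenever $\gamma\le\|b\|\le L$.

For $\|b\|>L$, the right side of (9) is at most $-c/L$, whereas $\sup_b|W(b)|=O_p(d^{q/2})=o_p(1/L)$. Therefore $P(\|\widehat b\|\ge\gamma)\to0$. □

### Proof of Theorem 1: necessity

Suppose that $\widehat b=o_p(1)$ but $T_n\ge c$ along a subsequence. We pass to further subsequences freely. Then $L\to\infty$ and $L^{-3}\le C\sqrt v$. By (6) and Lemma 3,

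$$\sup_{\|b\|\le1}\{\|\nabla M(b)\|+\|\nabla^2M(b)\|\}=O_p(\sqrt v). \tag{10}$$

**Case 1: $N=O(L^q)$.** Here $v\asymp1/(nL)$. Since $\nabla M(\widehat b)=0$, (10) gives $\nabla M(0)=o_p(\sqrt v)$. By (8), $\sqrt{nL}\,\Xi=o_p(1)$. If $L=O(n)$, this contradicts Lemma 4.

If $L/n\to\infty$, use $|\phi_h'|\le C\phi_{2h}$ and (6), for both $h$ and $2h$, to obtain

$$E\sup_{\|b\|\le1}nM(b)\le\sum_i\Big\{E\phi_h(\xi_i+r_i)+\int_{-a_i}^{a_i}E|\phi_h'(\xi_i+r_i-x)|\,dx\Big\}\le\frac{Cn}L\to0.$$

Fitting one observation exactly gives $\sup_bnM(b)\ge\phi_h(0)$. So $\|\widehat b\|>1$ with probability tending to one, a contradiction.

**Case 2: $L^q=o(N)$.** Here $v(s)\asymp d^q\ell(s)L^{-1-q}$ and $T_n\asymp d^qL^{5-q}$. We compare $M(0)$ with averages of $M$ at two scales.

*Step 1: choice of scales.* It suffices to treat three subcases.

(i) If $T_n$ is bounded, let $s_0=0$ and $s_1=1$.

(ii) If $T_n\to\infty$ and $q=1$, let $s_0=\max(1,Ld^{1/2})$ and $s_1=Ld^{1/4}$.

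(iii) If $T_n\to\infty$ and $q=2$, let $s_1=\eta Ld^{2/3}$ and $s_0=s_1/2$, where $\eta>0$ is a small constant.

Put $\bar s=\max(s_0,1/2)$, $\sigma^2=d^q\ell(s_1)L^{-1-q}$ and $\mu=s_1^2L^{-3}$. Then $1\le2\bar s\le s_1<L$ and $v\le C\sigma^2$. In (ii) and (iii), $s_1\to\infty$. Substitution gives

$$\mu=O(\sigma)\ \text{in (i)},\qquad \mu=o(\sigma)\ \text{in (ii)},\qquad \mu=\eta^{3/2}\sigma\ \text{in (iii)}. \tag{11}$$

Consistency and Markov's inequality give $\gamma_n\to0$ such that $P(\|\widehat b\|>\gamma_n\mid\text{design})\le\gamma_n$ with probability tending to one. We can thus fix a subsequence of designs satisfying (D1)–(D4) along which $\widehat b=o_p(1)$ conditionally.

*Step 2: averaging the criterion.* Let $h_i(s)^2=h^2+s^2\|\widehat X_i\|^2$ and $A(s)=n^{-1}\sum_i\phi_{h_i(s)}(\xi_i)$. The average of $M(b)$ over $b\sim N(0,s^2I_p)$ is $n^{-1}\sum_i\phi_{h_i(s)}(\xi_i+r_i)$. Its difference from $A(s)$ has variance $O(d^2v)$ by Lemma 2, and mean $O(d^2L^{-3})$ by Lemma 1(a).

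This average is at most $M(\widehat b)$, which equals $M(0)+o_p(\sqrt v)$ by (10). Hence

$$U_l:=A(0)-A(s_l)\ge-o_p(\sigma),\qquad l=0,1. \tag{12}$$

Write $U=U_1-U_0=n^{-1}\sum_ig_i(\xi_i)$, where $g_i=\phi_{h_i(s_0)}-\phi_{h_i(s_1)}$. Then

$$0\le\widehat g_i(t)\le a_i^2\min(1,s_1^2t^2)e^{-h^2t^2/2},$$

and the summands of $U_0$ and $U_1$ satisfy the same bounds. Lemma 1(a), Lemma 2 and (11) give

$$0\le Eg_i(\xi_i)\le Ca_i^2\mu,\qquad 0\le EU_l\le C_*\mu,\qquad EU_l^2=O(\sigma^2), \tag{13}$$

with $C_*$ independent of $\eta$.

*Step 3: a lower bound for the variance.* By (A2) and (D3), at least $n/2$ indices have $\|\widehat X_i\|$ in a fixed compact subinterval of $(0,\infty)$. For these indices, $\widehat g_i\ge c$ on $[1/s_1,2/\bar s]$.

The integrand in (7) is nonnegative for every pair. We may therefore keep only these indices and the region

$$1/s_1\le t\le1/\bar s,\qquad t\le t'\le t+1/L,\qquad u_{ij}\le1/(Lt).$$

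There $\chi_{ij}\ge c$, by Lemma 1(b). For each such $t$, partition the domain into cubes of side at most $d/(Lt)$. The Cauchy–Schwarz inequality shows that at least $cn^2\{d/(Lt)\}^q$ ordered pairs qualify. Thus

$$\frac1{n^2}\sum_{i\sim j}Eg_i(\xi_i)g_j(\xi_j)\ge\frac{cd^q}{L^{1+q}}\int_{1/s_1}^{1/\bar s}t^{-q}dt\ge c\sigma^2 .$$

In (ii), the last step uses $\log(s_1/s_0)=\min\{\log s_1,\tfrac14\log(1/d)\}\ge c\,\ell(s_1)$, which follows from (A4). By (13), the products of means over $i\sim j$ contribute $O(d^q\mu^2)=o(\sigma^2)$. Hence

$$\operatorname{Var}U\ge c_*^2\sigma^2, \tag{14}$$

with $c_*>0$ independent of $\eta$.

*Step 4: asymptotic normality of $U$.* Constants in this step may depend on $\eta$. Keep only the interior indices with $\|\widehat X_i\|\ge\zeta$. By Lemma 2 and (D3), the discarded part of $U$ has variance at most $C\{P(\|V\|\le\zeta)+o(1)\}^{1/4}\sigma^2$. By (A2), it suffices to prove normality of the retained part for each small fixed $\zeta>0$. Its variance has order $\sigma^2$.

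Write the retained part as $\sum_BU_B$, a sum over blocks. Then $\sum_B\operatorname{Var}U_B\le C\sigma^2$ and $\max_B|EU_B|=o(\sigma)$. The bound $\phi_a(x)\le C/(a+|x|)$ gives

$$|g_i(x)|\le C/(\bar s+|x|),\qquad |U_B|\le Cd^q/\bar s. \tag{15}$$

We claim that $\max_B|U_B|\le C\sigma$ and that

$$\sum_BP(|U_B|>\gamma\sigma)\to0\quad\text{for every }\gamma>0. \tag{16}$$

If $q=1$, both claims hold because $d/\bar s=o(\sigma)$. Indeed, in (i) we have $d\asymp L^{-4}$ and $\sigma\asymp L^{-3}$, and in (ii) we have $d/\bar s\le\sigma\ell(s_1)^{-1/2}$.

If $q=2$, then $s_1=2\bar s\asymp Ld^{2/3}$, so $d^2/\bar s\asymp\sigma$. By (15), the event $|U_B|>\gamma\sigma$ forces at least $cN$ retained indices in $B$ to satisfy $|\xi_i|\le Cs_1$. By (D1), for $a$ small enough, these indices contain at least $c'N^4$ quadruples whose design points are at mutual distance at least $ad$. For each separated quadruple, Lemma 1(d) gives

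$$P\Big(\max_l|\xi_{i_l}|\le Cs_1\Big)\le CE\exp\Big(-\sum_l\frac{\xi_{i_l}^2}{2s_1^2}\Big)\le Cs_1^4\int_{\mathbb R^4}e^{-c(L\|\mathbf t\|)^\alpha}d\mathbf t\le C\Big(\frac{s_1}L\Big)^4 .$$

A block contains $O(N^4)$ quadruples, so Markov's inequality gives $P(|U_B|>\gamma\sigma)=O(d^{8/3})$. There are $O(d^{-2})$ blocks, which proves (16).

It follows that $\sum_BE|U_B-EU_B|^k=o(\sigma^k)$ for $k=3,4$. We now use the following result (Ross 2011, Sect. 3.2). Suppose that centered variables $y_B$ have a dependency graph of bounded degree and that their sum has variance one. Then the Wasserstein distance of the sum from $N(0,1)$ is at most

$$C\Big\{\sum_BE|y_B|^3+\Big(\sum_BEy_B^4\Big)^{1/2}\Big\}.$$

Applying this and then letting $\zeta\to0$, we obtain

$$(U-EU)/\sqrt{\operatorname{Var}U}\to N(0,1)\quad\text{in distribution}. \tag{17}$$

*Step 5: the contradiction.* In (i), $U=U_1$ and $EU=O(\sigma)$. By (14) and (17), $P(U_1<-\sigma)$ is bounded away from zero. This contradicts (12).

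In (ii) and (iii), (12) and the second moment bound in (13) show that the negative part of $U_l$ has mean $o(\sigma)$. Hence $E|U_l|\le C_*\mu+o(\sigma)$, and

$$E|U-EU|\le4C_*\mu+o(\sigma).$$

On the other hand, (14) and (17) give $\liminf E|U-EU|/\sigma\ge c_*\sqrt{2/\pi}$. By (11), this is impossible in (ii), and it is impossible in (iii) once $\eta$ is small. □

### Proof of Theorems 2 and 3

In both theorems $T_n\to0$, so $\widehat b=o_p(1)$ and $L=o(n)$. By Lemma 3, $\sup_{\|b\|\le1}\|\nabla^2W(b)\|=o_p(L^{-3})$. By (6) and (D2),

$$L^3\nabla^2EM(b)=n^{-1}\sum_i\widehat X_i\widehat X_i^TL^3\bar\phi_i''(0)+O(\|b\|+d),$$

where

$$-L^3\bar\phi_i''(0)=\frac1{2\pi}\int t^2e^{-h^2t^2/(2L^2)}\chi_i(t/L)\,dt .$$

These quantities are bounded, by Lemma 1(a). By Lemma 1(c) and dominated convergence, uniformly over interior $i$, they equal $-F+o(1)$ if $\alpha=1$ and $\Gamma(3/\alpha)/\{\pi\alpha\tau(Z_i)^3\}+o(1)$ if $\alpha<1$. Hence, by (D3),

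$$-L^3\int_0^1\nabla^2M(u\widehat b)\,du\to\Sigma_1\quad\text{in probability}.$$

Since $\nabla M(\widehat b)=0$, (8) gives

$$\sqrt{n/L^5}\;\widehat b=-\{\Sigma_1+o_p(1)\}^{-1}\sqrt{nL}\,\Big(\Xi+n^{-1}\sum_i\delta_i\psi_i\Big).$$

The term in $\delta_i$ vanishes if $m$ is constant. Otherwise it is negligible by (B), because $nLd^2v=d^2+nd^{q+2}L^{-q}\to0$. Lemma 4 completes the proof. □

### Proof of Corollary 1

Put $x=1/\alpha-1$. For $q=1$, $T_n\asymp n^{4x-1}+n^{(16x-1)/5}$. For $q=2$, $T_n\asymp n^{10x/3-1}+n^{(6x-1)/3}$. These tend to zero exactly when $x<1/16$ and $x<1/6$, respectively. □

### Proof of Corollary 2

The variables $\varepsilon$ and $-S(0)$ are independent with the same Cauchy law, so their sum is distributed as $2\varepsilon$. Let $\psi=\phi_h'\{\varepsilon-S(0)\}$, which has mean zero. Conditioning on the field $S$ gives

$$G\ge E\operatorname{Var}(\psi\mid S)=E\psi^2-E\Psi\{S(0)\}^2 .$$

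The conditional means of $\psi$ given $\varepsilon$ and given $S(0)$ are independent and identically distributed. Their sum is an orthogonal projection of $\psi$ (Hoeffding 1948), so $2E\Psi\{S(0)\}^2\le E\psi^2$. Thus $G\ge\frac12E\phi_h'(2\varepsilon)^2$, while $F=E\phi_h''(2\varepsilon)$. The result follows from $\phi_h'(2x)=\phi_{h/2}'(x)/4$ and $\phi_h''(2x)=\phi_{h/2}''(x)/8$. □

### Proof of Theorem 4

Divide the responses by $k_n$. The modal bandwidth becomes $h$, the estimation error becomes $\widehat b/k_n$, and $\xi_i$ and $r_i$ are divided by $k_n$. The new characteristic functions are $\chi_{ij}(t/k_n,t'/k_n)$.

Relation (5) then holds with $\Lambda$ in place of $L$. Since $1\le\Lambda\le L$, the proofs of Lemma 1(a), (b) and (d) apply with the same replacement. Part (c), evaluated at $(t/\Lambda,t'/\Lambda)$, has an unchanged right side, in which $\chi(t/L)\chi(t'/L)\to1$. The later proofs use the error law only through Lemma 1. Hence, when $\Lambda\to\infty$, the proofs of Theorems 1 and 3 give (a) and (b).

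When $\Lambda\equiv1$, the sufficiency proof and the proof of Theorem 2 apply. In (4), $\varepsilon$ is replaced by $0$, and $S$ is replaced by the field $S_z$ with characteristic exponent

$$\lambda\rho(z)^{1-\alpha}\int\Big|\sum_lt_lK(x-u_l)\Big|^\alpha dx .$$

This defines $F(z)<0$ and $G(z)$. The limiting matrices are $\Sigma_1=-E\{F(Z)VV^T\}$ and $\Sigma_2=E\{G(Z)VV^T\}$.

The stationary field $\phi_h'\{S_z(u)\}$ is centered and has a nonzero, continuous, compactly supported covariance function. It therefore has a spectral density $\varrho_z$, and $G(z)=\int|1-\widehat K|^2\varrho_z$. This is positive, because $\widehat K\ne1$ away from the origin. So the limit is nondegenerate.

For (c), take $k_n=L$ if $L^2/n\to0$. Conversely, consistency implies the condition in (a), so (b) holds. A nondegenerate limit together with consistency forces $nk_n^3/L^5\to\infty$. Since $k_n\le L$, this implies $n/L^2\to\infty$. □

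## References

Berman SM (1969) Local times and sample function properties of stationary Gaussian processes. Trans Am Math Soc 137:277–299

Bianco A, Boente G (2004) Robust estimators in semiparametric partly linear regression models. J Stat Plan Inference 122:229–252

Boente G, He X, Zhou J (2006) Robust estimates in generalized partially linear models. Ann Stat 34:2856–2878

Čížek P, Čížková V (2026) Robust treatment estimation with high-dimensional controls. arXiv:2612.02095

Cui X, Lu Y, Peng H (2014) Estimation of partially linear regression model under partial consistency property. arXiv:1401.2163

Ding Y, Li R, Xue L (2025) New empirical process tools and their applications to robust deep ReLU networks and phase transitions for nonparametric regression. arXiv:2511.15841

Engle R, Granger C, Rice J, Weiss A (1986) Semiparametric estimates of the relation between weather and electricity sales. J Am Stat Assoc 81:310–320

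Hoeffding W (1948) A class of statistics with asymptotically normal distribution. Ann Math Stat 19:293–325

Nolan JP (1989) Local nondeterminism and local times for stable processes. Probab Theory Relat Fields 82:387–410

Parzen E (1962) On estimation of a probability density function and mode. Ann Math Stat 33:1065–1076

Peng L, Yao Q (2004) Nonparametric regression under dependent errors with infinite variance. Ann Inst Stat Math 56:73–86

Robinson PM (1988) Root-$N$-consistent semiparametric regression. Econometrica 56:931–954

Ross N (2011) Fundamentals of Stein's method. Probab Surv 8:210–293

Samorodnitsky G, Taqqu MS (1994) Stable non-Gaussian random processes. Chapman and Hall, New York

Speckman P (1988) Kernel smoothing in partial linear models. J R Stat Soc B 50:413–436

Uehara E (2026) Robust X-learner: breaking the curse of imbalance and heavy tails via robust cross-imputation. arXiv:2601.15360

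van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York

Yang H, Li N, Yang J (2020) A robust and efficient estimation and variable selection method for partially linear models with large-dimensional covariates. Stat Pap 61:1911–1937

Yao W, Lindsay B, Li R (2012) Local modal regression. J Nonparametr Stat 24:647–663

Zhu L, Li R, Cui H (2013) Robust estimation for partially linear models with large-dimensional covariates. Sci China Math 56:2069–2088
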